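# Best-Case Limits of Parent Set Pruning in Bayesian Networks with Large Equivalent Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how small the cache of candidate parent sets can be when a Bayesian network is learned with the BDeu score. De Campos and Ji (2011) asked whether pruning can cope with a large equivalent sample size $\alpha$. We give a lower bound that holds for *every* binary data set. Let there be $N$ records and $n=\lceil N^\gamma\rceil$ variables, and let $\alpha=N^\beta$, with $\gamma>0$ and $\beta\ge0$ fixed and $N$ large. If $\beta>1$, every data set has $n^{\Omega(\log N)}$ parent sets that score better than all their subsets, so no rule that removes only dominated sets yields a polynomial cache. If $\beta<1$, some data sets have polynomially many. For $1<\beta\le5/4$, the best-case exponent of $n$ lies between $1-o(1)$ and $2+o(1)$ times $\log_2(\alpha/N)$. Finally, for any $\alpha$, the BDeu rule of de Campos and Ji leaves superpolynomially many scores to evaluate on every binary data set with at least three records.

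**Keywords:** Bayesian networks, structure learning, BDeu score, equivalent sample size, lower bounds

## 1. Introduction

A Bayesian network describes a joint distribution by a directed acyclic graph (DAG) and a conditional distribution for each variable given its parents. Exact methods for learning the graph usually begin by storing candidate parent sets and their scores in a *cache*. A parent set can be left out if one of its subsets scores at least as well (Teyssier and Koller, 2005). The memory these methods need depends on how many sets remain.

De Campos and Ji (2011) prove that $O(\log N)$ parents suffice for the BIC and AIC scores on $N$ records, so the cache for $n$ variables has size $n^{O(\log N)}$. For the BDeu score (Buntine, 1991; Heckerman et al., 1995) they give a rule that discards a set together with its supersets. Their BDeu caches are small, but grow with the equivalent sample size (ESS) $\alpha$. On the *lung* data, with 27 records, the reported size rises from $2^{0.2}$ to $2^{10.7}$ as $\alpha$ goes from 0.1 to 10. They ask whether the computations are feasible for large data sets and large ESS, and whether tighter bounds could make them so.

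Tighter bounds have since been found by de Campos et al. (2018) for BIC and by Correia et al. (2020) for BDeu. The negative results we know of concern selected inputs. Koivisto (2006) proves worst-case hardness of choosing parents under several scores, and Suzuki (2017) exhibits data on which BDeu prefers redundant parents. The effect of the ESS on the learned graph has also been studied. Silander et al. (2007) try values up to $10^6$ and find that most, but not all, of their data sets produce dense graphs. Steck (2008) shows that a sufficiently large ESS favors an arc when a measure of non-uniformity of the data exceeds the arc's degrees of freedom. Ueno (2010) approximates the score by a smoothed entropy and a penalty, and argues from this that graphs become denser as the ESS grows. These works do not bound the cache, and Steck's criterion leaves open that well-balanced data keep it small at any ESS.

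In the first part of this paper we rule out that possibility. Let $\alpha\ge N^{1+\delta}$, with $\delta>0$ fixed and $N$ large. We prove that in every binary data set, every group of $(\log\alpha)^{O(1)}$ variables contains a child and a set of $\Omega(\log(\alpha/N))$ parents that beats all its subsets. For polynomially related $n$ and $N$, the *best* case of BDeu is then $n^{\Omega(\log N)}$, which has the form of the *worst* case of BIC. Tighter bounds on the scores of supersets cannot remove any of these entries.

In the second part we construct data sets with small caches. They show that the threshold $\alpha=N^{1+o(1)}$ cannot be lowered, and that our exponent is within a factor of two of the truth up to $\alpha=N^{5/4}$. We also show that the rule of de Campos and Ji needs superpolynomial time on either side of the threshold.

Section 2 fixes the notation. Section 3 proves that no binary data set is too well balanced, and Section 4 derives the lower bound from this. Section 5 gives the construction, Section 6 counts score evaluations, and Section 7 concludes.

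## 2. Bayesian Networks

A data set has $N$ complete records over $n$ variables with values in $\{-1,1\}$. We write $X(u)$ for the value of $X$ in record $u$, $\log$ for the natural logarithm and $\lg$ for $\log_2$. A configuration $j$ of a set $S$ of variables is a *cell*. It contains $n_j$ records, of which $n_{jx}$ have $X=x$. The BDeu score of a DAG is the sum of the local scores

$$s_X(S)=\sum_j\left(\log\frac{\Gamma(\alpha_S)}{\Gamma(\alpha_S+n_j)}+\sum_{x=\pm1}\log\frac{\Gamma(\alpha_S/2+n_{jx})}{\Gamma(\alpha_S/2)}\right),\qquad \alpha_S=\frac{\alpha}{2^{|S|}},$$

where $S\not\ni X$ is the parent set of $X$.

The number $Q_S=\exp s_X(S)$ is the probability of the column of $X$ under the following process. Each cell independently draws a mean $\omega\in[-1,1]$ with density proportional to $(1-\omega^2)^{\alpha_S/2-1}$, and its records receive independent signs with that mean. Hence $Q_S$ is a probability distribution over columns. It is unchanged when the column is negated inside one cell, and it is at most $2^{-c}$ if $c$ cells are non-empty.

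We call $S$ *undominated* for $X$ if $s_X(S)>s_X(S')$ for all $S'\subsetneq S$. The *cache* is the collection of all such pairs $(X,S)$. All the rules cited above keep these pairs. So must any cache that is to support later prohibitions of arcs, because $S$ is the unique best choice when only arcs from $S$ to $X$ are allowed. Our results also hold if sets that tie with their best proper subset are kept.

For a set $T$ of variables, let $\chi_T=\prod_{Z\in T}Z$ and

$$e(T)=\frac1N\Big(\sum_{u=1}^N\chi_T(u)\Big)^2 .$$

The inner sum is known as a $J$-characteristic in the design of experiments (Deng and Tang, 1999). For $T\neq\emptyset$, the mean of $e(T)$ on uniformly random data is one.

## 3. Properties of Binary Data Sets

On uniformly random data, the sum of $e(T)-1$ over the non-empty subsets of $K$ variables has standard deviation of order $2^{K/2}$. We show that every data set has a positive excess of nearly that size somewhere, even if small subsets are ignored. The proof combines positivity arguments in the style of Delsarte (1973) and Welch (1974) with a comparison of moments as in Berger (1997).

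**Lemma 1** *Fix $\zeta\in(0,1/2)$, $c>0$ and an integer $d\ge0$. Let $N$ and $K$ be sufficiently large, with $\lg N\le cK$. Every binary data set with $N$ records and at least $K^2$ variables has a set $U$ of at most $K$ variables such that*

$$W(U)\doteq\sum_{T\subseteq U,\ |T|>d}(e(T)-1)>2^{(1/2-\zeta)K}.$$

**Proof** Suppose there is no such set. Draw variables $Z_1,\dots,Z_K$ uniformly with replacement. For an ordered pair $z=(u,v)$ of record indices with $u\ne v$, put $\xi_l(z)=Z_l(u)Z_l(v)$ and $\rho_z=\mathbb E\,\xi_1(z)$. The vectors $\xi_1,\dots,\xi_K$ are independent and identically distributed. For $I\subseteq[K]=\{1,\dots,K\}$, let $T(I)$ consist of the variables drawn an odd number of times in the positions $I$. Then

$$w(I)\doteq e(T(I))-1=\frac1N\sum_z\prod_{l\in I}\xi_l(z),\qquad -1\le w(I)\le N .$$

Let $t=2\lceil K/\sqrt{\lg K}\rceil$. This number is even, and $[K]$ has $2^{o(K)}$ subsets of size below $t$. For $J\subseteq[K]$ define

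$$Y_J=\sum_{I\subseteq J,\ |I|\ge t}w(I).$$

*Upper tail.* More than $t/4$ of the draws repeat an earlier draw with probability at most $2^KK^{-t/4}\le2^{K-K\sqrt{\lg K}/2}$. Every sum of distinct terms $w(I)$ is bounded by $N2^K=2^{O(K)}$, so this event contributes $o(1)$ to its first three absolute moments.

Outside this event, $|I|\ge t$ implies $|T(I)|\ge t/2>d$. Let $U$ be the set of variables drawn in the positions $J$. Each $T\subseteq U$ equals $T(I)$ for exactly $2^{|J|-|U|}\le2^t$ sets $I\subseteq J$. Therefore

$$Y_J=2^{|J|-|U|}W(U)-\sum_{\substack{I\subseteq J,\ |I|<t\\ |T(I)|>d}}w(I)\le2^{(1/2-\zeta+o(1))K}.\tag{1}$$

*First moment.* We have $\mathbb EY_J=\frac1N\sum_z\sum_{i\ge t}\binom{|J|}{i}\rho_z^i$. The inner sum vanishes if $|J|<t$. Otherwise it is a Taylor remainder of $(1+\rho_z)^{|J|}$, equal to $\binom{|J|}{t}\rho_z^t(1+\theta\rho_z)^{|J|-t}$ for some $\theta\in[0,1]$. As $t$ is even, $\mathbb EY_J\ge0$. With (1) this gives

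$$\mathbb E|Y_J|\le2^{(1/2-\zeta+o(1))K}.\tag{2}$$

*Third moment.* Split $J$ into sets $J_1,J_2$ of equal size and at most one further position. Let $Y'$ be the sum of $w(I)$ over the $I\subseteq J$ that have at least $t$ elements in each of $J_1$ and $J_2$. The other terms of $Y_J$ number at most $2^{(1/2+o(1))K}$ and each is at least $-1$, so

$$Y_J\ge Y'-2^{(1/2+o(1))K}.\tag{3}$$

We can write $Y'=\frac1N\sum_zH_1(z)H_2(z)H_0(z)$. Here $H_i(z)=\sum_{I\subseteq J_i,|I|\ge t}\prod_{l\in I}\xi_l(z)$ for $i=1,2$, while $H_0(z)$ is $1+\xi_l(z)$ if there is a further position $l$, and 1 otherwise. The three factors are independent, $H_1$ and $H_2$ have the same law, and $H_0\ge0$. Hence

$$\mathbb E\,Y'^3=\frac1{N^3}\sum_{z_1,z_2,z_3}\Big(\mathbb E\prod_{i=1}^3H_1(z_i)\Big)^2\,\mathbb E\prod_{i=1}^3H_0(z_i)\ge0 .$$

Thus the third moment of the negative part of $Y'$ is at most that of its positive part, which is at most $2^{(3/2+o(1))K}$ by (1) and (3). Bounding $Y_J$ from above by (1) and from below by (3), we obtain

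$$\mathbb E|Y_J|^3\le2^{(3/2+o(1))K}.\tag{4}$$

*Second moment.* Let $g=\sum_{I\supseteq[t]}w(I)$. By inclusion-exclusion, $g=\sum_{D\subseteq[t]}(-1)^{|D|}Y_{[K]\setminus D}$. This sum has $2^{o(K)}$ terms, so (2) and (4) also hold for $g$. By Cauchy-Schwarz,

$$\mathbb Eg^2\le\big(\mathbb E|g|\cdot\mathbb E|g|^3\big)^{1/2}\le2^{(1-\zeta/2+o(1))K}.\tag{5}$$

On the other hand, $g=\frac1N\sum_z\prod_{l\le t}\xi_l(z)\prod_{l>t}(1+\xi_l(z))$, so

$$\mathbb Eg^2=\frac1{N^2}\sum_{z,z'}\big(\mathbb E\,\xi_1(z)\xi_1(z')\big)^t\,\big(\mathbb E(1+\xi_1(z))(1+\xi_1(z'))\big)^{K-t}.$$

All terms are non-negative, and those with $z=z'$ equal $(2+2\rho_z)^{K-t}$. The average of $\rho_z$ is at least $-1/(N-1)$, because $\sum_z\xi_1(z)\ge-N$. Jensen's inequality gives

$$\mathbb Eg^2\ge\frac12\Big(2-\frac2{N-1}\Big)^{K-t}=2^{(1-o(1))K},$$

which contradicts (5). ■

## 4. Properties of the BDeu Score

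Steck's first-order expansion in $1/\alpha$ suggests that an excess of the $e(T)$ over one should favor large parent sets. When $\alpha$ is only slightly larger than $N$, however, the neglected terms can be much larger than the excess in Lemma 1. We therefore start from an exact inequality, and then pass to a group of variables on which those terms are small.

### 4.1 Domination and Prediction

Put $\eta=N/\alpha$ and $\nu=\sqrt N/(\alpha+N)$. The *smoothed distribution* is the mixture of the uniform and empirical distributions with weights proportional to $1$ and $\eta$. We write $\tilde{\mathbb E}$ for its expectation, and $\|\cdot\|$ for the $L^2$ norm under the *uniform* distribution. Relative to the uniform distribution, the smoothed marginal on $S$ has density

$$P_S(j)=\frac{1+\eta2^{|S|}n_j/N}{1+\eta},\qquad\text{so}\quad P_S\ge\frac1{1+\eta},\quad|P_S-1|\le\eta2^{|S|}.$$

Its Fourier coefficients are $a(T)=\tilde{\mathbb E}\chi_T$ for $T\subseteq S$. If $T\ne\emptyset$, then $|a(T)|\le\eta$ and $a(T)^2=\nu^2e(T)$. For a given child $X$, let $h_S=\tilde{\mathbb E}[X\mid S]$ and $\mu=\tilde{\mathbb E}X$. We abbreviate $S\cup\{X\}$ to $SX$.

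The next proof uses a non-asymptotic form of the decomposition of Ueno (2010).

**Lemma 2** *If $S'\subseteq S$ and $s_X(S')\ge s_X(S)$, then*

$$\tilde{\mathbb E}(h_S-h_{S'})^2\le(1+\eta)\big(1+2^{|S|}/\alpha\big)\,2^{|S|}\nu^2 .$$

**Proof** For a set $U$, put $b=2^{|U|}/\alpha$ and $F(U)=\sum_j\sum_{i=0}^{n_j-1}\log(1+ib)$, where $j$ ranges over the cells of $U$. Expanding the Gamma functions gives

$$s_X(S)=F(SX)-F(S)-N\log2 .\tag{6}$$

Let $y_j=n_jb$, so that $1+y_j=(1+\eta)P_U(j)$. Let $D(U)=\tilde{\mathbb E}\log P_U$. Direct integration shows that

$$\sum_j\int_0^{n_j}\log(1+xb)\,dx=(\alpha+N)D(U)+c_0,\tag{7}$$

where $c_0=(\alpha+N)\log(1+\eta)-N$ does not depend on $U$. The integrand has second derivative in $[-b^2,0]$, so the trapezoid rule gives

$$F(U)=(\alpha+N)D(U)+c_0-R(U)-\operatorname{err}(U),$$

with $R(U)=\frac12\sum_j\log(1+y_j)$ and $0\le\operatorname{err}(U)\le N4^{|U|}/(12\alpha^2)$.

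A cell of $S$ with value $y$ splits into two cells of $SX$ whose values satisfy $y'+y''=2y$. Then $1+y\le(1+y')(1+y'')\le(1+y)^2$, and so

$$0\le R(SX)-R(S)\le\tfrac12\sum_jy_j=\tfrac12\eta2^{|S|}.$$

The corresponding bounds hold for $S'$. Also $\operatorname{err}(SX)+\operatorname{err}(S')\le N4^{|S|}/(2\alpha^2)$. It follows that

$$0\ge s_X(S)-s_X(S')\ge(\alpha+N)\mathcal I-\tfrac12\eta2^{|S|}\big(1+2^{|S|}/\alpha\big),$$

where $\mathcal I=D(SX)-D(S)-D(S'X)+D(S')$ is the smoothed mutual information between $X$ and $S$ given $S'$. Pinsker's inequality in each cell gives $\tilde{\mathbb E}(h_S-h_{S'})^2\le2\mathcal I$. Finally, $\eta/(\alpha+N)=(1+\eta)\nu^2$. ■

### 4.2 Removing Strong Dependencies

For the rest of Section 4, fix $\delta,\varepsilon\in(0,1)$. Let $N$ be sufficiently large in terms of these, and let $\alpha\ge N^{1+\delta}$. Define

$$L=\lg\frac\alpha N,\qquad\kappa=\min\Big\{L,\ \frac L3+\frac{\lg N}6\Big\},$$

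$$k=\lfloor(1-\varepsilon)\kappa\rfloor,\qquad p=\lfloor\varepsilon\kappa/4\rfloor,\qquad K=\lfloor(2-\varepsilon)\kappa\rfloor,\qquad\sigma=2^{(1-2\varepsilon/3)\kappa}.$$

These choices give

$$\eta\le2^{-\kappa},\quad2^K\nu\le2^{-\kappa},\quad2^K/\alpha\le2^{-\kappa},\quad2^{K-\kappa}\le\sigma,\quad\lg N\le3\kappa/\delta .$$

In particular, $P_S\ge1/2$ for every $S$.

Call a set $V$ of variables *shallow* if it contains no $X$ and $S$ with $S$ undominated for $X$ and $|S|>k$. Subsets of shallow sets are shallow. Among the best-scoring subsets of any $S$, a minimal one is undominated. So, by Lemma 2, for all $X$ and $S$ in a shallow set with $|S|\le K$, there is $S'\subseteq S$ with

$$|S'|\le k,\qquad\tilde{\mathbb E}(h_S-h_{S'})^2\le(1+3\cdot2^{-\kappa})\,2^{|S|}\nu^2.\tag{8}$$

We measure the dependence of $X$ on $S$ by

$$v_X(S)=\nu^{-2}\|P_S(h_S-\mu)\|^2=\nu^{-2}\sum_{T\subseteq S}\big(a(TX)-\mu\,a(T)\big)^2,\tag{9}$$

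where the second equality is Parseval's identity. Note that $v_X(\emptyset)=0$. Let $B(V)$ be the maximum of $v_X(S)$ over $X$ and $S$ in $V$ with $|S|\le k$.

**Lemma 3** *A shallow set $V$ of size $M>k^4$ has a subset $V'$ of size $\lfloor M^{\varepsilon/20}\rfloor$ such that*

$$B(V')\le8k2^{k+p}+2^{-\varepsilon\kappa}B(V).$$

**Proof** Put $\lambda=\eta2^{k+p}\le2^{-3\varepsilon\kappa/4}$ and $\tau=8\cdot2^{k+p}+32\lambda^2B(V)$. Let $|S|\le k+p$, and take $S'$ from (8). By Parseval's identity, $\nu^2(v_X(S)-v_X(S'))$ is the squared norm of

$$P_S(h_S-\mu)-P_{S'}(h_{S'}-\mu)=P_S(h_S-h_{S'})+(P_S-P_{S'})(h_{S'}-\mu).$$

As $P_S\le2$, the first term on the right has squared norm at most $4\cdot2^{k+p}\nu^2$. As $|P_S-P_{S'}|\le2\lambda\le4\lambda P_{S'}$, the second has squared norm at most $16\lambda^2\nu^2v_X(S')$. Therefore

$$v_X(S)-v_X(S')\le\tau.\tag{10}$$

Call a non-empty set $S\subseteq V\setminus\{X\}$ *critical* for $X$ if $v_X(S)-v_X(S\setminus\{Z\})>\tau$ for every $Z\in S$. We need three facts.

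1. No critical set has size in $(k,k+p]$. This follows from (10) and the monotonicity of $v_X$, by taking $Z\in S\setminus S'$.
2. A union of critical sets for $X$ is critical for $X$. Indeed, by (9), the loss from deleting $Z$ can only grow with $S$.
3. If $|S|\le k$ and $v_X(S)>k\tau$, then $S$ contains a critical set. To find one, keep deleting elements whose removal loses at most $\tau$. This process cannot reach the empty set.

Fix $X$ and a set $S_0$. Consider the critical sets $S\supseteq S_0$ with $|S|\le k$ and $|S\setminus S_0|\le p$, and form their union one set at a time. Each step after the first adds at most $p$ elements. By facts 1 and 2, the union never has more than $k$ elements.

Now let $1\le l\le k$ and $t=\min\{l,p\}$. Choosing $X$, then $l-t$ parents, then the other $t$, shows that there are at most $M^{1+l-t}k^t$ critical pairs $(X,S)$ with $|S|=l$. Choose $V'$ uniformly among the subsets of size $M'=\lfloor M^{\varepsilon/20}\rfloor$. Since $l+1\le10t/\varepsilon$, the expected number of those pairs inside $V'$ is at most

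$$M^{1+l-t}k^t(M'/M)^{l+1}\le(k/\sqrt M)^t\le k/\sqrt M .$$

The sum over $l$ is less than one, so some $V'$ contains no critical pair with $|S|\le k$. Fact 3 gives $B(V')\le k\tau$, and $32k\lambda^2\le2^{-\varepsilon\kappa}$ for large $N$. ■

Repeating this step brings $B$ below $\sigma$. The variables that remain would then be better balanced than Lemma 1 allows.

**Lemma 4** *Let $V$ be shallow with $B(V)\le\sigma$, and let $d=2+2\lceil1/\delta\rceil$. Then $W(U)=O(K^2\sigma)$ for every $U\subseteq V$ with $|U|\le K$.*

**Proof** Take $X$ and $S$ in $V$ with $|S|\le K$, and take $S'$ from (8). As $P_{S'}\ge1/2$, we have $\tilde{\mathbb E}(h_{S'}-\mu)^2\le2\nu^2v_X(S')\le2\sigma\nu^2$. By orthogonality of conditional expectations,

$$\tilde{\mathbb E}(h_S-\mu)^2=\tilde{\mathbb E}(h_S-h_{S'})^2+\tilde{\mathbb E}(h_{S'}-\mu)^2\le(2^{|S|}+5\sigma)\nu^2\le2^{K+1}\nu^2.\tag{11}$$

Each cell has smoothed probability at least $2^{-K-1}$. Hence $|h_S-\mu|\le2^{K+1}\nu$ and $|h_S|\le3\cdot2^{-\kappa}$ in every cell. This holds for every choice of child, and $P_{SX}=P_S\,(1+Xh_S)$. By induction, $P_S\le(1+3\cdot2^{-\kappa})^K\le1+4K2^{-\kappa}$. With (11) we obtain

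$$v_X(S)\le(1+4K2^{-\kappa})(2^{|S|}+5\sigma)\le2^{|S|}+5K\sigma\le2^{K+1}.\tag{12}$$

It remains to remove the term $\mu\,a(T)$ from (9). Let $A_t$ be the maximum of $\big(\sum_{T\subseteq U,|T|\ge t}a(T)^2\big)^{1/2}$ over $U\subseteq V$ with $|U|\le K$. The triangle inequality gives

$$\Big(\sum_{T\subseteq S,\ |T|\ge t}a(TX)^2\Big)^{1/2}\le\nu\sqrt{v_X(S)}+\eta A_t.\tag{13}$$

Order $U$ and group its non-empty subsets by their last element $X$, with $S$ the set of predecessors of $X$. Then (12) and (13) give $A_{t+1}\le K(2^{(K+1)/2}\nu+\eta A_t)$. Moreover $A_0=\max_U\|P_U\|\le2$. For large $N$ we have $K\eta\le\sqrt\eta\le1/2$, so $(K\eta)^d\le\eta/N\le\nu$. Thus $A_d=O(K2^{K/2}\nu)$.

Squaring (13) at $t=d$ and dividing by $\nu^2$ yields

$$\sum_{T\subseteq S,\ |T|\ge d}e(TX)\le v_X(S)+O(K\eta2^K)\le2^{|S|}+O(K\sigma).$$

This sum has at least $2^{|S|}-K^d$ terms, so the corresponding sum of $e(TX)-1$ is at most $O(K\sigma)$. Adding over the last elements $X\in U$ bounds $W(U)$ from above by $O(K^2\sigma)$, which is the sense in which the statement is meant. ■

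### 4.3 A Lower Bound on the Cache

**Theorem 5** *For all $\delta,\varepsilon\in(0,1)$ there are constants $C$ and $N_0$ with the following property. Let $N\ge N_0$, $\alpha\ge N^{1+\delta}$, $L=\lg(\alpha/N)$, $\kappa=\min\{L,\ L/3+(\lg N)/6\}$ and $m=\lceil L^C\rceil$. In every binary data set with $N$ records, every set of $m$ variables contains a child and an undominated parent set of size greater than $(1-\varepsilon)\kappa$. If there are $n\ge m$ variables, the cache has at least*

$$(n/m)^{(1-\varepsilon)\kappa}$$

*entries.*

**Proof** Suppose that some set $V_0$ of $m$ variables is shallow. Each subset $T$ contributes at most $\nu^{-2}(\eta+\eta^2)^2\le16N$ to (9), so $B(V_0)\le16N2^k$. Apply Lemma 3 a total of $r=\lceil3/(\varepsilon\delta)\rceil$ times. As $K\le2L$, we can choose $C$, depending only on $\varepsilon$ and $\delta$, so that all the resulting sets have more than $K^4$ elements. The last set $V$ satisfies

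$$B(V)\le16k2^{k+p}+2^{-r\varepsilon\kappa}\cdot16N2^k\le32k2^{k+p}\le\sigma .$$

By Lemma 4, every $U\subseteq V$ with $|U|\le K$ has

$$W(U)\le O(K^2\sigma)\le2^{K/2-\varepsilon\kappa/6+o(\kappa)}\le2^{(1/2-\varepsilon/13)K}.$$

This contradicts Lemma 1, applied to the columns of $V$ with $\zeta=\varepsilon/13$ and $c=4/\delta$.

Hence every set of $m$ variables contains a cache entry with more than $k$ parents. A uniformly random set of $m$ variables contains any given such entry with probability at most $(m/n)^{k+2}$. There must therefore be at least $(n/m)^{k+2}$ of them. ■

We have $\kappa=L$ when $\alpha\le N^{5/4}$, and $\kappa\ge L/3$ always. Whether a set is undominated depends only on its own columns and that of the child, so the theorem also applies to the binary variables of a data set with mixed arities.

Some lower limit on $n$ is needed. Suppose that $n=\lg N$ and each possible record occurs once. With $q=2^{|S|}$,

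$$s_X(S)+N\log2=-q\sum_{i=0}^{N/(2q)-1}\log\Big(1+\frac q{\alpha+2iq}\Big).$$

Grouping the terms for $S=\emptyset$ into blocks of length $q$ shows that the empty set beats every other set, for every $\alpha$.

## 5. Data Sets with Small Caches

We now show how close Theorem 5 is to the truth. The data consist of independent coins with a slight common bias. The empty parent set profits from the bias. A large parent set cannot, because its score is blind to the sign of the child within each cell. We quantify this with the second-moment method for mixtures (see Ingster and Suslina, 2003).

**Theorem 6** *Fix $\delta\in(0,1)$ and $\gamma>0$. For all sufficiently large $N$, all $n\le N^\gamma$ and all $1/N\le\alpha\le N^{2-\delta}$, there is a binary data set in which every parent set of size at least*

$$k_0=\lceil2\lg(1+\alpha/N)+10\lg\log N\rceil$$

*scores strictly below the empty set. If $\alpha\le N^{1-\delta}$, then $k_0$ can be replaced by a constant depending only on $\delta$ and $\gamma$.*

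**Proof** Put $G=\log^3N$ and $\ell=\log^2N$. Draw all entries independently with mean $\theta=\sqrt{G(\alpha+N)}/N\le N^{-\delta/3}$. Write $\Lambda_S=2^NQ_S$ and $q=2^{|S|}$, and let $k_1=\lceil2\lg N\rceil$. There are $e^{O(\ell)}$ ways to choose a child, a set of at most $k_1$ parents and one of its cells. Each claim below holds for all these choices at once with probability $1-o(1)$.

*The empty set.* By Hoeffding's inequality, each column sum $\Delta$ is within $\theta N/4$ of $\theta N$, except with probability $2e^{-G/32}$. For an increasing function $f$ with $f(0)=0$, the sum $\sum_{i=0}^{M-1}f(i)$ lies between $\int_0^Mf-f(M)$ and $\int_0^Mf$. So (6), (7) and Pinsker's inequality give

$$\log\Lambda_\emptyset\ge\frac{\Delta^2}{2(\alpha+N)}-2\log\Big(1+\frac{2N}\alpha\Big)\ge\frac G4 .\tag{14}$$

*Cell sizes.* For $|S|\le k_1$, each cell has probability between $1/(2q)$ and $2/q$. Let $r(S)$ be $N$ minus the number of non-empty cells. A record falls into an already occupied cell with conditional probability at most $2N/q$. Chernoff's bound therefore gives

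$$\max_jn_j=O(N/q+\ell),\qquad r(S)=O(N^2/q+\ell).$$

Using $r(S)\le N$ when $q\le N$, and the second bound otherwise, we obtain

$$\sum_jn_j(n_j-1)\le r(S)\max_jn_j=O(\ell^2N^2/q).\tag{15}$$

*Sets with $|S|\ge k_1$.* Adding variables cannot increase $r(S)$, so $r(S)=O(\ell)$. Then $\Lambda_S\le2^{r(S)}<e^{G/4}$.

*Sets with $k_0\le|S|<k_1$.* Condition on columns of $S$ that satisfy (15). Negate the column of $X$ in each cell independently with probability $1/2$, and let $f$ be the density of the result relative to the uniform distribution. This operation preserves $\Lambda_S$, which is itself a density. By Cauchy-Schwarz, $\mathbb E\sqrt{\Lambda_S}\le\|f\|$. Moreover,

$$\|f\|^2=\prod_j\frac{(1+\theta^2)^{n_j}+(1-\theta^2)^{n_j}}2\le\exp\Big(\frac{\theta^4}2\sum_jn_j(n_j-1)\Big),$$

where we used $\binom M{2i}\le(M(M-1)/2)^i/i!$. By (15), the exponent is $O((1+\alpha/N)^2\log^{10}N/q)=O(1)$. Markov's inequality gives $\Pr(\Lambda_S\ge e^{G/4})=O(e^{-G/8})$. A union bound and (14) prove the first assertion.

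*Sets with $|S|<k_0$, when $\alpha\le N^{1-\delta}$.* Let $P$ be the true distribution of a column. Now $\Delta^2=O(GN)$. Bounding $P$ by the maximum likelihood gives, at the observed column,

$$\log(2^NP)\le\frac{\Delta^2}{2N}+\frac{\Delta^4}{N^3}=\frac{\Delta^2}{2(\alpha+N)}+o(1).$$

So (14) implies $Q_\emptyset\ge N^{-5}P$, and it suffices to show that $Q_S<N^{-5}P$. Given the columns of $S$, Markov's inequality yields

$$\Pr(Q_S\ge N^{-5}P)\le N^{5/2}\sum_x\sqrt{P(x)Q_S(x)} .$$

The sum factorizes over the $q$ cells. As $q=O(\log^{10}N)$, Chernoff's bound lets us assume that each cell has $n_j\ge N/(4q)$ records.

Let $E$ be the event that the sum of $X$ over cell $j$ has absolute value at most $t=N^{\delta/4}\sqrt{n_j}$. Under $P$ that sum has second moment at most $(1+2G)n_j$, so $P(E^c)\le(1+2G)N^{-\delta/2}$. Under $Q_S$, the density of the cell mean $\omega$ is at most $\sqrt{\alpha_S}$ on $[-1/2,1/2]$, because $\Gamma(x+1/2)\le\sqrt x\,\Gamma(x)$. Chebyshev's inequality, given $\omega$, yields

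$$Q_S(E)\le\Pr(|\omega|\le2t/n_j)+n_j/t^2\le8N^{-\delta/4}+N^{-\delta/2}.$$

By Cauchy-Schwarz, the factor of cell $j$ is at most $\sqrt{Q_S(E)}+\sqrt{P(E^c)}\le N^{-\delta/9}$. The total failure probability for sets of size $i$ is thus at most $N^{\gamma(i+1)+5/2-\delta2^i/9}$. Summed over all $i$ above a suitable constant, this is $o(1)$. ■

**Corollary 7** *Fix $\gamma>0$ and $\beta\ge0$. Let $n=\lceil N^\gamma\rceil$ and $\alpha=N^\beta$, and let $C_{\min}$ be the smallest cache size over all binary data sets of these dimensions. As $N\to\infty$:*

- *if $\beta<1$, then $C_{\min}=n^{O(1)}$;*
- *if $\beta>1$, then $C_{\min}=n^{\Omega(\log N)}$, and if also $\beta<2$, then $C_{\min}=n^{\Theta(\log N)}$;*
- *if $1<\beta\le5/4$, then $n^{(1-o(1))\lg(\alpha/N)}\le C_{\min}\le n^{(2+o(1))\lg(\alpha/N)}$.*

**Proof** In Theorem 5 we have $m=n^{o(1)}$, and $\varepsilon$ is arbitrary. For the upper bounds, apply Theorem 6 with $\gamma+1$ in place of $\gamma$. A cache whose parent sets have fewer than $k_0$ elements has at most $n^{k_0}$ entries. ■

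## 6. Number of Score Evaluations

A small cache may still be slow to build. Let $\operatorname{nz}_X(S)$ be the number of non-zero counts $n_{jx}$. The rule of de Campos and Ji (2011, Theorem 9), in the stronger form stated by Correia et al. (2020, Theorem 1), skips the evaluation of $s_X(S)$ when

$$s_X(S^0)\ge-\operatorname{nz}_X(S^1)\log2\qquad\text{for some }S^0\subsetneq S^1\subseteq S .$$

**Theorem 8** *For every $\alpha>0$ and every binary data set with $N\ge3$ records and $n$ variables, this rule leaves at least $n^{(1-o(1))\lg\lg n}$ scores to evaluate, where $o(1)$ depends only on $n$.*

**Proof** Let $n$ be large and $t=\lfloor\lg\lg n\rfloor-3$. Suppose first that there are at least $\sqrt n$ distinct columns, and fix $S$ of size $t$. If $(X,S)$ is skipped, some $S^0\subset S$ gives the column of $X$ probability $Q_{S^0}\ge2^{-2^{t+1}}\ge n^{-1/4}$. Each $Q_{S^0}$ is a probability distribution, so at most $2^tn^{1/4}$ distinct columns qualify. Since $2^tn^{1/4}+t<\sqrt n$, the set $S$ is evaluated for some child. This gives $\binom nt$ evaluations, as required.

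Otherwise more than $\sqrt n$ variables share one column, which takes $c\in\{1,2\}$ values. Take $X$ and $S$ among them, so that $\operatorname{nz}_X(S^1)=c$ for every $S^1\subseteq S$. If $S^0$ has $c$ non-empty cells, then $Q_{S^0}<2^{-c}$, because some cell has two records. In the remaining case $S^0=\emptyset$ and $c=2$, and two records with opposite values already have probability below $1/4$. Hence none of these sets, at least $2^{\sqrt n-1}$ in number, is skipped. ■

## 7. Conclusions

For binary data with polynomially related numbers of variables and records, the smallest possible BDeu cache changes from polynomial to superpolynomial as the ESS passes $N^{1+o(1)}$. Above this point, no choice of data and no improvement in the detection of dominated parent sets gives a polynomial cache. Below it, some data have a polynomial cache, although the rule of de Campos and Ji cannot build it in polynomial time.

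The results are asymptotic, and the constant $C$ in Theorem 5 is large, so they do not predict cache sizes on small benchmarks. That theorem also requires an ESS above the number of records, which exceeds the values usually chosen in practice. It counts undominated sets, and does not bound the density of the optimal DAG or the cost of methods that never list the cache.

Two questions remain. One is whether the factor of two in Corollary 7 can be closed. We expect the upper bound to be the truth, since the excess in Lemma 1 matches that of random data. The other is whether the same threshold holds when all variables have three or more states.
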